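\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\defn}{\textbf}
\newcommand{\Walk}{\textsc{Walk}}
\newcommand{\Sink}{\textsc{Sink}}
\newcommand{\Contract}{\textsc{Contract}}
\newcommand{\anc}{\operatorname{anc}}

\title{\textbf{Incremental Strongly Connected Components in Sublogarithmic Time per Edge,\\ Offline and with Predictions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the offline incremental strongly connected components (SCC) problem, we are given $m$ directed edges in order of arrival and must find when each component forms. Tarjan solved it in $O(m\log m)$ time in 1983, and his recursion underlies the recent learned data structure for incremental SCC. We show that the logarithmic factor is not necessary: the problem can be solved in $O(m\log^{9/10}m\,(\log\log m)^2)$ expected time on graphs of any density. Given a predicted edge sequence with error $\eta$, we then maintain the components online in the same time plus $O(m\eta)$, improving the previous bound of $O(m(\eta+1)\log m)$. Our main tool is a graph search that computes the components at many times at once and uses each edge only once.
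\end{abstract}

\section{Introduction}

When the updates to a graph can be predicted, a data structure can do most of its work in advance. It solves the problem offline for the predicted sequence, and it repairs the solution where the prediction turns out to be wrong. Even with a perfect prediction, such a data structure pays for the offline algorithm. In this paper we speed up the offline algorithm for a basic problem on directed graphs.

\subparagraph*{Incremental SCC.} Directed edges $e_1,\dots,e_m$ are inserted into a graph on $n$ vertices, and $G_t$ denotes the graph after $t$ inserts. Two vertices are in the same strongly connected component (SCC) if each can reach the other. In the \emph{online} problem we must know the SCCs of $G_t$ before seeing $e_{t+1}$. In the \emph{offline} problem we see the whole sequence and must find the SCCs of every $G_t$.

\subparagraph*{The Offline Bottleneck.} Deng et al.~\cite{Deng} study the online problem when the algorithm receives a predicted ordering of the edges in which each edge is at most $\eta$ positions from its true place. They obtain total time $O(m(\eta+1)\log m)$. Their starting point is an $O(m\log m)$ offline recursion known from programming contests~\cite{Radecki}. This recursion goes back to Tarjan~\cite{Tarjan83}, who studied the problem as hierarchical clustering of asymmetric data~\cite{Tarjan82}.

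The logarithm does not come from sorting, since the edges are given in order. On undirected graphs, union--find solves the analogous problem in almost linear time. On directed graphs, each edge takes part in a binary search for the time at which it first lies on a cycle, and each step of that search is a depth-first search. We ask whether this cost can be avoided.

\subsection{Our Contributions}

\begin{theorem}\label{thm:offline}
A Las Vegas algorithm solves the offline incremental SCC problem in expected time $O(m\log^{9/10}m\,(\log\log m)^2)$. Afterwards, whether two vertices are in the same SCC of $G_t$ can be decided in $O(1)$ time for any $t$.
\end{theorem}

To our knowledge, no $o(m\log m)$ bound was known for sparse graphs. The improvement carries over to the learned setting, where it also separates the cost of the error from the cost of preprocessing.

\begin{theorem}\label{thm:learned}
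Given a prediction with unknown error $\eta$, the SCCs can be maintained online in expected total time $O(m\log^{9/10}m\,(\log\log m)^2+m\eta)$, with $O(1)$ time per query.
\end{theorem}

This improves the bound of~\cite{Deng} for every $\eta$. For $\eta=o(\log m)$, it is faster than Tarjan's algorithm is with full knowledge of the future.

\subparagraph*{Other Consequences.} Our algorithm allows several edges to arrive together, so Theorem~\ref{thm:offline} applies to other uses of the same recursion. One is Tarjan's clustering problem with presorted or word-size integer weights, which can be sorted in $O(m\log\log m)$ time~\cite{Han}. Another is the elimination tree of a sparse unsymmetric matrix~\cite{KayaUcar}, where entry $(i,j)$ arrives at time $\max\{i,j\}$. A third is nonemptiness of parity automata with many priorities~\cite{KKV}: with priorities as arrival times, one asks for a reachable edge of even priority that lies on a cycle as soon as it arrives.

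\subparagraph*{Techniques.} We divide time into $K=2^b$ windows and find, for every edge, the window in which it first lies on a cycle. Binary search does this in $O(b)$ time per edge. We give a single search that takes $O(\log\log m)$ time per edge, plus a surcharge at vertices whose edges do not all fall into the same window. We then arrange the recursion so that each edge is responsible for a surcharge only $O(\sqrt{\log m})$ times.

\subparagraph*{Comparison with Worst-Case Approaches.} Without predictions, the online problem can be solved in total time $\tilde O(n^2)$~\cite{BFGT}, $\tilde O(m^{4/3})$~\cite{BDP} and $m^{1+o(1)}$~\cite{Chen}. The overhead in the last bound is superpolylogarithmic, so these results do not help with the offline question. As in~\cite{Deng}, switching to one of them when our running time exceeds its bound protects against bad predictions.

\subsection{Additional Related Work}

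\subparagraph*{Dynamic Graphs with Predictions.} Offline solutions are turned into learned data structures in~\cite{Brand,Henzinger,LiuSrinivas,McCauley}. Our step from Theorem~\ref{thm:offline} to Theorem~\ref{thm:learned} rests on the observation of Deng et al.\ that a prediction error of $\eta$ moves the time of each merge by only $O(\eta)$.

\subparagraph*{Ideas We Build On.} Duan, Lyu, Wu and Xie~\cite{Duan} beat sorting for single-source bottleneck paths with a multiway split whose expensive steps are charged to edges that leave the recursion. We follow that plan, although both the split and the charging are different here. Following one chosen edge per set and contracting cycles is familiar from algorithms for optimum branchings~\cite{GGST} and from path-based depth-first search~\cite{Gabow}. Random pivots for SCCs appear in~\cite{FHP,RodittyZwick}. Lemma~\ref{lem:anc} is the standard analysis of path compression without balancing~\cite{TvL}.

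\section{Preliminaries}

\subsection{Model and Notation}

We work on a RAM with $O(\log m)$-bit words. Logarithms are binary, and we assume that there are no loops or isolated vertices. Each edge $e$ has a positive integer \defn{weight} $w(e)$, its arrival time. Equal weights and parallel edges are allowed, and $G_t$ consists of the edges of weight at most $t$.

Adapting a term of~\cite{Deng}, the \defn{combining time} $c(e)$ is the least $t$ such that $e$ lies on a cycle of $G_t$, or $\infty$ if there is none. The SCCs of $G_t$ are the connected components formed by the edges with $c(e)\le t$. From the combining times, union--find builds the forest of all merges, and lowest common ancestors~\cite{HarelTarjan} answer queries in constant time. Our task is therefore to compute $c$.

One depth-first search~\cite{Tarjan72} finds the edges with $c(e)=\infty$. So we only consider \defn{instances}: strongly connected loopless graphs whose edges are listed in order of weight. A vertex is \defn{mixed} if its incident edges do not all have the same combining time. An edge is \defn{dirty} if it has a mixed end, and \defn{clean} otherwise.

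We use the fact that $N$ union--find operations on $M$ elements take $O(N+M\log\log M)$ time~\cite{TvL}. A \defn{dyadic} interval has the form $(i2^h,(i+1)2^h]$.

\subsection{Warm Up: Two Ways to Divide an Instance}\label{sec:warmup}

\subparagraph*{Dividing by Time.} Let $l<r$, and let $S$ be an SCC of $G_r$. In $G_r[S]$, contract the SCCs of $G_l$, delete loops, and raise every weight to at least $l+1$. If an edge remains, the result is an instance whose edges keep their combining times. We call it a \defn{piece} of the window $(l,r]$, and we call $S$ its \defn{span}. An edge with $c(e)\in(l,r]$ that lies in no piece has both ends in one SCC of $G_l$, so $c(e)=w(e)$. Halving the window repeatedly gives Tarjan's algorithm, which takes $O(M\log M)$ time on an instance with $M$ edges.

\subparagraph*{Dividing at a Pivot.} For a vertex $p$, let $d(v)$ be the first time at which $v$ and $p$ are in the same SCC, with $d(p)=0$. We find all these values in linear time by inserting the edges in order while extending a forward and a backward search from $p$.

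Consider an edge $e=(u,v)$. If its SCC at time $c(e)$ contains $p$, then $c(e)=\max\{w(e),d(u),d(v)\}$. Otherwise $d(u)=d(v)=t$ for some $t>c(e)$, and $e$ is an edge of an SCC of $G_{t-1}$ that avoids $p$. One depth-first search on the edges with $d(u)=d(v)>w(e)$ finds all these SCCs. They become new instances, and every other edge is finished, including all edges at $p$.

\section{Incremental SCC in Sublogarithmic Time}

The core of the paper is an algorithm for instances with few distinct weights.

\begin{lemma}\label{lem:main}
Consider an instance with $M$ edges, maximum degree four and weights in $\{1,\dots,K\}$, where $4\le K=2^b\le M$. If $\tau$ edges are dirty, then all combining times can be computed deterministically in time $O((M+b^4\tau)\log\log M)$. The algorithm need not know $\tau$.
\end{lemma}

Sections~\ref{sec:search} and~\ref{sec:ds} describe this algorithm. Sections~\ref{sec:offline} and~\ref{sec:learned} use it for the offline and learned problems.

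\subsection{Searching at All Times at Once}\label{sec:search}

The search maintains nested sets that are known to be strongly connected at certain times. These give upper bounds on combining times. It also declares a set dead once the set is known to be a whole SCC, which gives lower bounds. A vertex holds one outgoing edge until the two bounds for that edge meet, and only then moves on to its next edge.

\subparagraph*{What We Store.} We keep a rooted tree whose nodes are called \defn{items}. Its leaves are the vertices, and its other nodes are \defn{clusters}. We view an item as the set of vertices below it. Each item $X$ has a fixed \defn{level} $\lambda(X)$. Vertices have level $0$, the root $\top$ has level $K+1$, and levels increase strictly toward the root. An item is \defn{alive} until it dies. It is \defn{solid} if it is a vertex or all its children are dead. One alive solid item is \defn{current}.

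An unused edge may be picked by a solid item containing its tail. It then becomes a \defn{pointer} owned by that item. Later it is \defn{settled}: we output its combining time, and it stops being a pointer. Pointers and settled edges are \defn{used}. The \defn{home} of a pointer is the lowest cluster containing both its ends. A settled edge keeps the home it had when it was settled. An edge \emph{leaves} an item if only its tail lies there, and \emph{enters} it if only its head does. An alive child of a cluster $A$ is \defn{open} if no pointer with home $A$ leaves it.

Initially all vertices are children of $\top$. We choose any vertex as current and find a spanning tree directed toward it. These \defn{tree edges} are pointers owned by their tails.

\subparagraph*{A Round.} Let $z$ be the current item and $P$ its parent.
\begin{enumerate}
\item If no unused edge with tail in $z$ has weight at most $\lambda(P)$, then $z$ dies. If $P=\top$, the algorithm stops. Otherwise $P$ becomes current if it is now solid, and we call $\Walk(P)$ if it is not.
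\item Otherwise $z$ picks such an edge $e$, with head $v$. If $v\in z$, we output $c(e)=w(e)$, discard $e$, and end the round. If not, $e$ becomes a pointer. We run the trial below, and then call $\Walk$ on the resulting home of $e$.
\end{enumerate}

The \defn{trial} is a shortcut, attempted only if $z$ is a vertex and $P\ne\top$. It follows a path $x_0=v,x_1,\dots$ along tree edges that are still pointers and have weight at most $\lambda(P)$. It stops and succeeds when it reaches a child $x_k$ of $P$. It fails if it cannot do so within $b^4$ steps. If it succeeds with $k\ge1$, we apply $\Contract$ to the cycle $P,x_0,\dots,x_{k-1}$.

The three procedures are as follows. A \emph{cycle} here is a cyclic sequence of at least two disjoint items, each joined to the next by a pointer. Its \emph{level} is the maximum of the levels of its items and the weights of its pointers.

\subparagraph*{$\Walk(A)$.} Follow pointers from child to child of $A$. Start at the child that has just ceased to be open by gaining a pointer with home $A$. After a death, or in a newly created cluster, any alive child will do. On reaching a pointer $f$ that has weight $\lambda(A)$ or enters a dead child, settle it with $c(f)=\lambda(A)$. Its owner becomes current and the round ends. If the walk closes a cycle first, apply $\Sink$ and then $\Contract$ to the cycle, and call $\Walk$ on the resulting cluster.

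\subparagraph*{$\Sink$.} This does nothing unless the level of the cycle is attained by one cluster $Y$ and by no other item or pointer. In that case let $\mu'$ be the maximum of the other levels and weights. Replace $Y$ on the cycle by the lowest cluster $Y'$ of level greater than $\mu'$ that contains both the head of the pointer entering $Y$ and the tail of the pointer leaving $Y$.

\subparagraph*{$\Contract$.} Let $\mu$ be the level of the cycle. Merge its clusters of level $\mu$ into one cluster $N$, which gets all their children. One of them \emph{survives}: it keeps its place in the tree, the others are identified with it, and the next walk starts at its formerly open child. If there is no such cluster, create $N$ with level $\mu$ as a child of the cluster being walked. All other items of the cycle become children of $N$.

Items only grow and merge. We prove the following invariants in Section~\ref{sec:correct}.

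\begin{lemma}\label{lem:inv}
The search outputs the correct combining time of every edge. Between rounds:
\begin{enumerate}
\item[(a)] For each cluster $S\ne\top$, the used edges with home $S$ have weight at most $\lambda(S)$, include a settled edge, and make the children of $S$ strongly connected. Hence $S$ is strongly connected in $G_{\lambda(S)}$.
\item[(b)] No pointer leaves the current item or its ancestors. Exactly one leaves each other alive item, and at most one leaves each dead item. Hence each cluster that is not solid has exactly one open child.
\item[(c)] If a tree edge is still a pointer, its home is the parent of its tail.
\item[(d)] A dead child of $S$ is an SCC of $G_{\lambda(S)-1}$. A solid cluster $S$ is an SCC of $G_{\lambda(S)}$.
\item[(e)] The pointers with a given home form no cycle among its children.
\end{enumerate}
In addition:
\begin{enumerate}
\item[(f)] Each cycle contracted in a round contains the edge picked in that round and all pointers of the cycles contracted earlier in the round. The levels of these cycles decrease strictly, and only the last can create a new cluster. A contraction lowers the level of the home of each pointer on its cycle, and of no other edge.
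\end{enumerate}
\end{lemma}

\subsection{Data Structures}\label{sec:ds}

Merges of clusters are recorded by union--find.

\subparagraph*{Unused Edges.} Each cluster keeps the unused edges with tails in its dead children in a binary trie indexed by weight. Inserting an edge, or finding or removing a lightest one, takes $O(b)$ time. When a cluster dies or merges we unite two tries recursively. This takes constant time plus time proportional to the number of trie nodes that disappear.

\subparagraph*{Blocks.} A long path may be moved to a lower cluster many times, so we move it in bulk. Each cluster keeps a list of \defn{blocks} that partition its alive children. The open child is a block by itself. Every other block is a sequence of at most $K^2$ children, each joined to the next by an \defn{inner} pointer whose weight is less than the level of the cluster. The pointer leaving the last item is the \defn{end} pointer. It always enters a dead child or the first item of a block. Initially all blocks are singletons.

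A block is stored as a doubly linked list and as a balanced tree with subtree maxima of levels and weights. Splitting and concatenating take $O(b)$ time. We detach the last item in $O(1)$ time by changing only the list, and we trim the tree at its next use. A block knows its cluster, and so does a dead item. The first and last items of a block know the block. For any other item, we find its block by scanning forward for up to $b$ steps and then, if necessary, climbing the balanced tree.

To \defn{cut} at an item, we turn it and the next $b$ items of its block, or as many as there are, into singletons. This \defn{exposes} up to $b+2$ consecutive inner pointers, which become end pointers. It takes time proportional to their number. When a pointer gets a new home in which it enters an item that is not first in its block, we make an \defn{entry cut} there. This can happen only to a newly picked pointer and to a pointer of a contracted cycle that enters a cluster of level $\mu$.

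To contract a cycle found by $\Walk$, we read $\mu$ from its blocks. In each block with several items, we repeatedly cut at the first remaining item that has level $\mu$ or is left by an inner pointer of weight $\mu$. This isolates the maxima and gives $\mu'$ for $\Sink$. To contract the cycle of a trial, we detach $x_{k-1},\dots,x_0$ from the ends of their blocks. In both cases, omitting the clusters to be merged and the pointers whose weight equals the new level leaves a set of paths. We pack each path greedily into blocks, building trees for runs of singletons in linear time and then concatenating. A path of $\ell$ items gives at most $1+2\ell/K^2$ blocks.

\subparagraph*{Ancestors.} Let $\anc(v,t)$ be the highest item of level at most $t$ that contains the vertex $v$. For each cluster $S$ and each dyadic interval $I=(l,r]\subseteq(0,K]$ containing $\lambda(S)$, we store a shortcut, initially empty, to an ancestor with level in $I$. To get from $\anc(v,l)$ to $\anc(v,r)$, we climb as long as the level stays in $I$, using shortcuts where they exist and parents otherwise. We then redirect the shortcuts of the visited clusters to the last one. With $O(b)$ such climbs we can evaluate $\anc$, or find a home or the cluster $Y'$ of $\Sink$ by binary search. We call each of these tasks an \defn{ancestor query}.

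\subparagraph*{Threads.} To avoid retracing its steps, $\Walk$ records them. A \defn{thread} is a linked list of blocks of one cluster, in which the end pointer of each block but the last enters the next block and has weight less than the level of the cluster. Each block knows its thread, if it has one. The open child is on no thread. Each cluster also has a stack of some of its threads, each with an \defn{entry} item. The last pointer of each thread in the stack enters the entry of the next, and the last pointer of the top thread enters the open child. $\Walk$ visits a block $Q$ as follows.
\begin{itemize}
\item If $Q$ is on no thread, append it to the top thread. If the stack is empty, start a new thread, whose entry is the first item of $Q$.
\item If $Q$ is on a thread outside the stack, push that thread, with the first item of $Q$ as its entry.
\item If $Q$ is on a thread in the stack, we have found a cycle.
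\end{itemize}
In the first two cases, $\Walk$ then \defn{probes} the last block of the top thread. It finds the child that the end pointer enters, and it either settles the pointer or visits the block of that child. A probe takes $O(1)$ time if the head of the pointer is itself that child, and one ancestor query otherwise. After a death, $\Walk$ begins with a probe unless the stack is empty.

The parts of a cut block take its place on its thread. An item leaves a thread when its pointer is settled, which makes it the open child, or when its pointer is on a contracted cycle. The items that leave always form a suffix of the thread and of the path represented by the stack. A thread is popped when its entry leaves it.

The \defn{multiplicity} of a cluster is the number of created clusters that have been merged into it, counting itself. In a merge, a cluster of largest multiplicity survives and keeps its stack. The stacks of the others, the \emph{losers}, are emptied. A loser of multiplicity less than $\log M$ has its threads dissolved. Any other loser passes its threads to the survivor.

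\subsection{The Offline Algorithm}\label{sec:offline}

Assume that $m$ is large, and set $b=\lceil\log^{1/10}m\rceil$, $K=2^b$ and $s=\lceil\sqrt{\log m}\,\rceil$. The algorithm runs for $T=\lceil(\log m)/b\rceil$ \defn{stages}. Each instance has a window containing its weights, initially $(0,K^T]$. Some vertices are \defn{marked}, initially none. In a stage, instances with at most $K$ edges are finished by Tarjan's algorithm. Every other instance is treated as follows.
\begin{enumerate}
\item Divide its window into $K$ equal windows. In a copy of the instance, replace each weight by the number of its window.
\item In the copy, replace each vertex $v$ by two balanced binary trees with common root $v$. One is directed toward $v$ and has the incoming edges as its leaves. The other is directed away from $v$ and has the outgoing edges as its leaves. The new edges get weight $1$.
\item Apply Lemma~\ref{lem:main} to the copy. This gives the window containing $c(e)$ for each old edge $e$. Replace the instance by the pieces of the $K$ windows, and finish the edges that lie in no piece.
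\item Call a piece \defn{big} if it has more than a $2^{-s}$ fraction of the edges of the instance. Mark a vertex of a piece if the set contracted into it contains a marked vertex or the span of a big piece.
\end{enumerate}
After every $s$ stages we \defn{purge}: while an instance has a marked vertex, we divide it at a uniformly random marked pivot. After $T$ stages all windows have length one, and all combining times are known. Correctness follows from Section~\ref{sec:warmup}.

\subsection{The Learned Algorithm}\label{sec:learned}

As in~\cite{Deng}, the prediction is a permutation of the true edge sequence. We compute its combining times $\hat c$ with the offline algorithm and bucket the edges by $\hat c$. At time $t$, let $\alpha_t$ be the length of the longest prefix of the prediction that has fully arrived. Let $\beta_t$ be the largest predicted position of an edge that has arrived. To insert $e_t$, we take the arrived edges with $\alpha_{t-1}<\hat c(e)\le\beta_t$, replace their ends by their SCC labels, compute the SCCs of the resulting graph, and merge the labels in each.

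Labels are stored in two tiers. Each vertex knows its \emph{group}, and each group knows its label, so a query takes $O(1)$ time. When two components merge and the smaller has fewer than $\log m$ vertices, its vertices move to a group of the larger. Otherwise its groups are relabeled.

\section{Running Time Analysis}

We first analyze the search. Let $R=\tau+M/b^4$, and note that $R=\Omega(1)$. We will show that all but $O(R)$ rounds are cheap and that the others cost about $b^4$ each.

By Lemma~\ref{lem:inv}(a), the combining time of a used edge is at most the level of its home. We call the edge \defn{final} if equality holds. Settled edges are final. By Lemma~\ref{lem:inv}(f), a final edge is never on a contracted cycle, so it stays final.

\begin{lemma}\label{lem:dirty}
\emph{(i)} An edge that is unused when its tail vertex dies is dirty. \emph{(ii)} If two pointers with the same home enter and leave the same child, and exactly one is final, then that one is dirty. \emph{(iii)} If an unmixed vertex with parent $P$ is current after the first round, then all its edges have combining time $\lambda(P)$.
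\end{lemma}

\begin{proof}
Every vertex of a cluster $S\ne\top$ is incident with an edge of combining time at most $\lambda(S)$. This gives (i). It also gives (ii) when the child is a cluster. When the child is a vertex, the two pointers show that it is mixed. In (iii), the vertex became current when one of its edges was settled, and that edge has combining time at least $\lambda(P)$. Hence $P\ne\top$, and the opening observation gives equality.
\end{proof}

Call a round \defn{regular} if the current item dies, or if the trial succeeds and $z,x_0,\dots,x_k$ are all unmixed. In the second case $e$ and the edges of the trial have combining time $\lambda(P)$. They are final right after the trial, so the round makes no further contraction.

\begin{lemma}\label{lem:rounds}
There are $O(R)$ irregular rounds. Consequently, $O(R)$ clusters are created.
\end{lemma}

\begin{proof}
Let $U_j$ be the undirected graph formed by the used edges of combining time $j$. Initially each component of each $U_j$ is a subtree of the spanning tree. Its top vertex is mixed or is the root of the spanning tree, so all but one of these components contain a dirty edge. Every vertex is incident with a tree edge, so picking a clean edge never creates a component. Thus at most $\tau+1$ components are ever created, and at most $\tau$ picked edges join two components. Call an edge \emph{special} if it is dirty, joins two components when picked, or is picked in the first round. There are $O(R)$ special edges.

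Consider a round that picks an edge $e=(z,v)$ that is not special. By Lemma~\ref{lem:dirty}, the current item is the vertex $z$, and $j:=c(e)$ equals $\lambda(P)$. Take $U_j$ at the start of the round, and shrink each cluster of level $j$ to a node. All settled edges disappear. By Lemma~\ref{lem:inv}(b), at most one remaining edge leaves each node, and none leaves $P$. So the component of $P$ is a tree directed toward $P$. It contains $v$, because $e$ does not join two components. Let $\pi$ be its path from $v$ to $P$. No edge of $\pi$ is final yet.

We claim that $e$ and all edges of $\pi$ are final at the end of the round. Otherwise the lowest cluster $A$ containing all nodes of $\pi$ then has level greater than $j$. Each node of $\pi$ lies in one child of $A$. Those edges of $\pi\cup\{e\}$ that join different children form a nonempty closed walk. They are not final, so they are pointers, contradicting Lemma~\ref{lem:inv}(e).

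By the claim, a pointer that is not final between rounds is a tree edge or is special. Suppose that $\pi$ has at most $b^4$ edges and none is special. Then they are clean tree edges of weight at most $j$. By Lemma~\ref{lem:inv}(c) none of them leaves a cluster, so $\pi$ is a path of vertices ending in $P$. Its last vertex is unmixed and therefore lies in no cluster of level less than $j$, so it is a child of $P$. The round is then regular. Hence every irregular round picks a special edge, makes a special edge final, or makes more than $b^4$ edges final.
\end{proof}

One round may make up to $K$ contractions. The purpose of $\Sink$ is to make this rare.

\begin{lemma}\label{lem:contractions}
The irregular rounds make $O(bR)$ contractions in total.
\end{lemma}

\begin{proof}
Fix a dyadic interval $I=(l,r]\subseteq(0,K]$, and consider the state between rounds. A \emph{cell} is a highest item of level at most $l$. A \emph{region} is a highest item with level in $I$. An \emph{$I$-edge} is a used edge whose home has level in $I$, and the \emph{degree} of a cell is the number of ends of $I$-edges in it. Cells outside regions have degree zero. By Lemma~\ref{lem:inv}(a),
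\begin{center}
$(*)$\quad a cell in a region contains two ends of $I$-edges whose home is its parent.
\end{center}
If the cell is an only child, the settled edge supplies these ends. A \emph{junction} is a cell of degree at least three that contains an end of some edge with combining time at most $l$. Let
\[
\Phi_I=(\text{number of junctions})+3\cdot(\text{number of regions}).
\]
Initially $\Phi_I=0$, and only rounds that add a pointer $e$ change it. If such a round makes no contraction, it adds at most two junctions, and only if the level of the home of $e$ is in $I$. If it is regular it adds none, since the ends of $e$ are then unmixed vertices that form cells by themselves.

Now let a round contract cycles $Z_1,\dots,Z_t$, taken after $\Sink$, with levels $\mu_1>\dots>\mu_t$. Say that a cell or region is \emph{met} if it contains an end of a pointer of $Z_t$. Let $k$ regions be met. If $\mu_t>r$, then $\Phi_I$ does not change. Otherwise the met regions end up in one region. By Lemma~\ref{lem:inv}(b), $Z_t$ leaves each of them at most once, and so enters each at most once.

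\emph{Case 1: $\mu_t\in I$.} The cells do not change. The new $I$-edges are $e$ and the pointers of $Z_t$ that were not inside a region. At most $2k+2$ of their ends lie in regions, and any other cell gets at most two. So $\Phi_I$ grows by at most $2k+2+3(1-k)\le5$. In a regular round $k\ge1$, and the met cells are unmixed vertices whose edges have combining time $\mu_t>l$. Then $\Phi_I$ does not grow.

\emph{Case 2: $\mu_t\le l$.} The met cells fuse into one cell, and no $I$-edge or region is created. If $k=0$, then $\Phi_I$ does not change. If $k\ge2$, it drops by at least $3-1$. Let $k=1$, and let $W$ be the met region. The met cells in $W$ form a path $\Pi$ whose edges are the pointers of $Z_t$, other than $e$, that join two of them. (If $e$ has both ends in $W$, then no pointer leaves $W$, and deleting $e$ opens the cycle.) The edges of $\Pi$ stop being $I$-edges. All pointers of $Z_t$ have combining time at most $l$, so a met cell that is not a junction has degree at most two. If $\Pi$ has no junction, the fused cell therefore has degree at most two. Hence $\Phi_I$ does not grow, and it drops if $\Pi$ has two junctions.

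\emph{Claim: if $\mu_1>r$, $\mu_t\le l$ and $\Phi_I$ does not drop, then at most three $\mu_i$ lie in $I$.}

Let $\mu_i\in I$. Then $i\ge2$, so $Z_i$ was found by $\Walk$. Its pointers have weight at most $\mu_t\le l$, so one of its items has level $\mu_i$. This item existed at the start of the round. Thus $k=1$, and $\Pi$ has at most one junction. Suppose two items of $Z_i$ have levels in $I$. They are disjoint and $\Pi$ visits both, so each contains exactly one end of some edge of $\Pi$. By $(*)$, this gives a junction in each, which is impossible.

So $Z_i$ has only one item above level $l$, and it is the cluster $Y'$ chosen by $\Sink$ with $\mu'\le l$. If $Z_i$ enters and leaves $Y'$ in the same child, that child has level at most $\mu'$ by the choice of $Y'$. The next cycle then consists of this child and the rest of $Z_i$, so $\mu_{i+1}\le l$. Therefore, if $\mu_{i+1}\in I$ too, then $Z_{i+1}$ passes between different children of $Y'$, and $\Pi$ has an edge whose home has level $\mu_i$. By $(*)$, two edges of $\Pi$ that share a cell other than a junction have the same home. So the edges of $\Pi$ have at most two homes, and at most two indices $i$ have $\mu_i,\mu_{i+1}\in I$. This proves the claim.

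Finally, form $\lfloor t/4\rfloor$ disjoint groups of four consecutive $\mu_i$, and take the smallest dyadic interval containing each group. These intervals are distinct, because the midpoint of each one separates its own group. At most $2(b+1)$ of them contain $\mu_1$ or $\mu_t$. By the claim, $\Phi_I$ drops for all the others. On the other hand, only irregular rounds increase any $\Phi_I$, each by at most $5(b+1)$ in total. Summing over the $O(R)$ irregular rounds proves the lemma.
\end{proof}

A contraction with $p$ clusters of level $\mu$ removes $p-1$ clusters. So the total number of such clusters, over all contractions in irregular rounds, is also $O(bR)$. We now turn to the data structures.

\begin{lemma}\label{lem:anc}
Any $q$ ancestor queries take $O((q+R)b^2)$ steps.
\end{lemma}

\begin{proof}
Shortcuts stay valid because items only grow and merge. A climb looks up a parent at its two ends and wherever it sets a shortcut for the first time, at cost $O(b)$ each. Suppose it visits $S_1,\dots,S_p$, and let $d_i=\lambda(S_p)-\lambda(S_i)$. At most $b+1$ indices have $d_{i+1}<d_i/2$. For every other index, the shortcut of $S_i$ is new or the difference of levels that it spans at least doubles. So the cost is $O(b)$ per climb plus $O(b)$ for each of the $O(bR)$ shortcuts.
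\end{proof}

We count a block as \emph{created} whenever a pointer becomes an end pointer in its current home, with two exceptions. We ignore the temporary blocks inside $\Contract$, and we regard a block shortened by a successful trial as the same block. A block is \defn{cheap} if it is one of the initial blocks, or if its end pointer is final and clean at creation. A cheap block is never shortened by a trial.

\begin{lemma}\label{lem:blocks}
Entry cuts expose $O(M+b^2R)$ pointers. The search creates $O(M)$ cheap blocks and $O(b^2R+M/K)$ other blocks.
\end{lemma}

\begin{proof}
A final pointer is never moved again, so it becomes an end pointer at most once. This accounts for the cheap blocks and for at most $\tau$ blocks with a final dirty end pointer.

Irregular rounds make $O(bR)$ entry cuts, which expose $O(b^2R)$ pointers. In a regular round the entry cut is at the unmixed vertex $x_k$, so the first exposed pointer is final. If some other exposed pointer is not, then a final dirty pointer is exposed, by Lemma~\ref{lem:dirty}(ii). This happens in at most $\tau$ cuts. So entry cuts expose $O(b^2R)$ pointers that are not final.

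A pointer that is not final can become an end pointer in four other ways.
\begin{itemize}
\item It is picked in an irregular round. This happens $O(R)$ times.
\item It enters or leaves a merged cluster in a contraction of an irregular round. This happens $O(bR)$ times.
\item A path is broken because of the size limit. Each edge is on at most $K$ contracted cycles, so this happens $O(MK/K^2)$ times.
\item The next pointer of its block is settled. That pointer is then dirty by Lemma~\ref{lem:dirty}(ii), so this happens at most $\tau$ times.
\end{itemize}
The remaining end pointers made by $\Contract$ have weight $\mu$ and are final.
\end{proof}

\begin{lemma}\label{lem:probes}
Each block is on a dissolved thread $O(\log\log M)$ times. Apart from $O(R)$ probes in total, each block is probed $O(\log\log M)$ times.
\end{lemma}

\begin{proof}
A merge at least doubles the multiplicity of a loser. This proves the first statement, and it bounds the probes that follow an append. A probe that follows a death settles the pointer. It remains to count the probes that follow a push.

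A thread started on an empty stack is empty by the time it is popped. So all but one of the nonempty threads of a cluster were inherited from losers of multiplicity at least $\log M$. By induction, a cluster of multiplicity $g\ge\log M$ has inherited at most $g/\log M-1$ threads. Smaller clusters have inherited none and make no pushes. The multiplicities of all losers sum to $O(R\log M)$, so merges remove $O(R)$ pushed threads from stacks. Any other pushed thread stays in the stack until its entry leaves it. By then the block probed after the push is gone. So each block accounts for at most one such probe.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
There are $O(M)$ rounds. We count a union--find operation as one step.

\emph{Unused edges.} Only dirty edges enter the tries, so they cost $O(bR)$.

\emph{Trials.} A trial looks up one parent per block it meets. Each scan but the last covers items that the trial then passes. So a trial costs $O(b^4)$. In a regular round it costs $O(k+1)$ plus the cost of the entry cut, and it makes $k+1$ edges final. The total is $O(M+b^4R)$.

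\emph{Contractions.} Reading and packing take constant time per singleton and $O(b)$ time per longer block. A longer block on a cycle is not cheap, so by Lemma~\ref{lem:blocks} this costs $O(M+b^3R)$. Now consider the cuts that isolate maxima. A cut that leaves items behind it exposes at least $b$ pointers, which pays for finding the next maximum. There are $O(bR)$ cuts that isolate a cluster of level $\mu$. Any other cut exposes a pointer of weight $\mu$, which becomes final. Either all pointers it exposes become final, and we charge them, or a dirty one does, by Lemma~\ref{lem:dirty}(ii). So these cuts, and repacking what they produce, cost $O(M+b^2R)$.

\emph{Probes.} Suppose the end pointer is final and clean. Its head lies in no cluster below its home, so the probe takes constant time. The initial blocks lie in $\top$. Every cycle found there passes through the formerly open child, so all other children of $\top$ are vertices. Hence at most one probe of an initial block per irregular round needs an ancestor query. By Lemmas~\ref{lem:blocks} and~\ref{lem:probes}, probes take $O(M\log\log M)$ steps and $O((b^2R+M/K)\log\log M)$ ancestor queries. Maintaining the threads costs no more.

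Homes, $\Sink$ and entry cuts need $O(bR)$ further ancestor queries, all in irregular rounds. By Lemma~\ref{lem:anc}, the total number of steps is $O((M+b^4R)\log\log M)=O((M+b^4\tau)\log\log M)$. The union--find operations fit within this bound.
\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
Consider an instance with $M$ edges that is divided in some stage. The \emph{main piece} of a vertex $v$ is the big piece with the earliest window among those containing an edge at $v$, if there is one. An end $v$ of an edge $e$ is \emph{exceptional} if $e$ is not in a main piece of $v$. Let $x$ be the number of exceptional ends.

In the copy, the combining time of a new edge is the minimum over the old edges below it in its binary tree. So a node of these trees is mixed only if an exceptional end lies below it. There are $O(x\log b)$ such nodes of height at most $4\log b$, and there are only $O(M/b^4)$ higher nodes. Thus $\tau=O(x\log b+M/b^4)$. By Lemma~\ref{lem:main}, dividing the instance takes time
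\[
O\big((M+xb^4\log b)\log\log m\big).
\]
This includes building and marking the pieces, which we do with union--find in order of windows. Distributing the edges stably keeps them sorted.

An edge $e$ can have an exceptional end $v$ for three reasons.
\begin{itemize}
\item It lies in no piece. Then it is finished.
\item Its piece is not big. Then its instance shrinks by a factor of at least $2^s$, which happens at most $(\log m)/s\le s$ times.
\item Its piece is big and has a later window than the main piece of $v$. Then the vertex into which $v$ is contracted contains the span of the main piece, and is marked. From then on $e$ has a marked end, so it is finished within $s$ stages.
\end{itemize}
Hence each edge has an exceptional end in $O(s)$ stages.

A piece has at most $2^s$ more marked vertices than the instance it came from, since there are fewer than $2^s$ big pieces. So an instance has at most $s2^s$ marked vertices when a purge begins. Suppose an instance has $q$ of them. The sets that are an SCC at some time and contain more than $q/2$ marked vertices are nested. The pivot lies in the smallest of these sets with probability greater than $1/2$. In that case each new instance, being an SCC that avoids the pivot, has at most $q/2$ marked vertices. So a purge takes $O(s)$ expected time per edge, and all purges take $O(mT)$.

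Tarjan's algorithm costs $O(b)$ per edge on the small instances. The expected total is
\[
O\big(m\,(T+sb^4\log b)\log\log m\big)=O\big(m\log^{9/10}m\,(\log\log m)^2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learned}]
Preprocessing is covered by Theorem~\ref{thm:offline}, and correctness by Lemma~\ref{lem:learned} below. We have $\alpha_{t-1}\ge t-1-\eta$ and $\beta_t\le t+\eta$. So each bucket is read during at most $2\eta+1$ inserts, and the depth-first searches cost $O(m(\eta+1))$ in total. A vertex changes its group $O(\log\log m)$ times. A component with $k\ge\log m$ vertices has at most $k/\log m$ groups, so relabeling groups costs $O(n)$ in total.
\end{proof}

\section{Correctness}\label{sec:correct}

\begin{proof}[Proof of Lemma~\ref{lem:inv}]
The statements hold initially. We show by induction that (a)--(d) also hold at each call $\Walk(A)$, with $A$ in place of the current item in (b). The one exception is that a newly created cluster has no settled edge yet.

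\emph{Picking.} A new pointer has weight at most $\lambda(P)$, which is at most the level of its home. The alive items that it leaves are $z$ and the ancestors of $z$ below its home. This preserves (a) and (b). If the picked edge has both ends in $z$, then $z$ is a solid cluster and the edge was unused when a child of $z$ died. So $w(e)>\lambda(z)$, and $c(e)=w(e)$ by (a).

\emph{Settling.} Nothing is settled in $\top$, since no edge has weight $K+1$ and the algorithm stops when a child of $\top$ dies. Let $f$ be settled in $A\ne\top$. By (a), $c(f)\le\lambda(A)$. Either $w(f)=\lambda(A)$, or $f$ enters an SCC of $G_{\lambda(A)-1}$ by (d). So $c(f)=\lambda(A)$. The alive items that lose their pointer are the owner of $f$ and its ancestors below $A$, which gives (b).

\emph{Dying.} When $z$ dies in $P$, each edge leaving $z$ is either unused and of weight greater than $\lambda(P)$, or settled with its home at or above $P$. All these edges have combining time at least $\lambda(P)$. With (a), this shows that $z$ is an SCC of $G_{\lambda(P)-1}$. If $P$ is now solid, each edge leaving $P$ is either unused and of weight greater than $\lambda(P)$, or settled with its home above $P$. So $P$ is an SCC of $G_{\lambda(P)}$.

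\emph{Contracting.} Every contracted cycle has an item $X$, whose place $N$ takes, such that all its other items are children of proper ancestors of $X$. If $\Sink$ does nothing, the items are siblings. If it acts, take $X=Y'$. For a trial take $X=P$: by (c), the parent of $x_i$ contains $x_{i+1}$, so by backward induction it is a proper ancestor of $P$. In each case the level $\mu$ of the cycle is less than the level of the parent of $X$. No solid cluster is merged or gains a child, since by (d) it cannot lie on a cycle of its own level. So (d) persists.

In each ancestor of $X$, the contraction identifies some children with the child containing $X$. This preserves strong connectivity. The children of $N$ are strongly connected by the cycle and by (a) for the merged clusters, using weights at most $\mu$. This gives (a). By (b), a pointer outside the cycle leaves neither an item of the cycle nor an ancestor of $X$. So it keeps its home, up to merging. The pointers of the cycle get home $N$, and no pointer leaves $N$ or its ancestors. This gives (b) and the last sentence of (f). A vertex moves only if its pointer is on the cycle, which gives (c).

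\emph{Cycles.} Assume (e) at the start of a round. A death creates no cycle. After $e$ is picked, a cycle can exist only among the children of its home, and it must contain $e$. After a cycle $Z$ is contracted, a cycle can exist only among the children of $N$. It must contain a pointer of $Z$, since the merged clusters had no cycles. It then contains all pointers of $Z$, since only one pointer leaves each item of $Z$.

In both situations $\Walk$ starts on the cycle if there is one. It then either settles a pointer of that cycle or contracts it at a lower level. So the round ends, and (e) holds again. If $N$ is newly created, its children form a single cycle that has a pointer of weight $\mu$. The next walk settles such a pointer and ends the round. This completes (a) and (f).

\emph{Termination.} Each round picks an edge or kills an item, so the algorithm stops. The child of $\top$ that dies is an SCC of $G_K$, so it contains every vertex. It has no unused edges, and no alive solid item remains to own a pointer. Hence every edge has been settled or discarded.
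\end{proof}

\begin{lemma}\label{lem:learned}
After $t$ inserts, two vertices have the same label in the learned algorithm if and only if they are in the same SCC of $G_t$.
\end{lemma}

\begin{proof}
We use induction on $t$. Let $\hat G_i$ be the graph of the first $i$ predicted edges. Then $\hat G_{\alpha_{t-1}}\subseteq G_{t-1}$ and $G_t\subseteq\hat G_{\beta_t}$. So every edge on a cycle of $G_t$ has $\hat c(e)\le\beta_t$, and the ends of an edge with $\hat c(e)\le\alpha_{t-1}$ already have the same label. The graph that we search therefore contains every edge that lies on a cycle of $G_t$ and joins different labels. It contains only edges of $G_t$. Hence its SCCs give exactly the required merges.
\end{proof}

\section{Conclusion}

We showed that the whole history of the strongly connected components of a growing graph can be computed in $o(\log m)$ expected time per edge. The same holds online when a prediction with error $o(\log m)$ is available. The result is asymptotic, and we have not implemented the algorithm.

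We did not try to optimize the exponent $9/10$. Replacing $b^4$ by $b^\gamma$ in Lemma~\ref{lem:main} would give the exponent $1-1/(2\gamma+2)$. Randomness is used only to choose the pivots of a purge. We leave open whether it can be removed, and whether the problem can be solved in linear time.

\end{document}
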